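\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{booktabs}
\usepackage[noend]{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fct}{Fact}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\feats}{\mathcal{X}}
\newcommand{\spread}{\psi_p}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ball}{A_{p,k}(\vec{x})}

\title{A Short Correctness Proof for the Verification of
Large-Spread Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deciding whether a decision tree ensemble withstands evasion attacks is
NP-hard. Calzavara, Cazzaro, Pibiri and Prezza showed that the problem
becomes tractable for \emph{large-spread} ensembles: for every $L_p$-attacker,
an ensemble with $m$ trees and $N$ nodes can be verified exactly in
$O(N+m\log m)$ time. Their correctness proof uses seven lemmas to split attacks
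among the trees and to reassemble them. In this paper, we derive the same
theorem, for the same algorithm, from one identity: the cost of reaching several
leaves at once is the $L_p$-sum of their individual costs. The identity is
checked one feature at a time in a few lines, and it gives soundness and
completeness together. One more paragraph extends it to the recently introduced
well-typed ensembles.
\end{abstract}

\maketitle

\section{Introduction}
A classifier deployed in a hostile environment must cope with \emph{evasion
attacks}, i.e., small changes to an input that are meant to cause a wrong
prediction. For decision tree ensembles, deciding whether such an attack exists
is NP-complete~\cite{Kantchelian16}. \emph{Verifiable learning}, proposed by
Calzavara et al.~\cite{CCPP23}, avoids this obstacle by training only models
that are easy to check. It rests on one theorem: if different trees never test
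the same feature against nearby thresholds, then robustness can be decided by
analyzing each tree alone and combining the resulting numbers.

The algorithm is short, but its proof~\cite[Appendix~A]{CCPP23} takes seven
lemmas. For soundness, a recursive procedure splits an attack on the ensemble
into attacks on single trees, which are then compared with the optimal ones. For
completeness, the optimal attacks are shown to have disjoint supports, and an
induction shows that their sum preserves all the relevant prediction paths.
Later work either invokes this argument~\cite{CCLP25} or generalizes it by means
of a type system and a subject reduction result~\cite{CCC26}.

\subsubsection*{Contributions}
We show that attacks need be neither split nor added. The inputs reaching given
leaves form a product of intervals, so it suffices to see how intervals
intersect on a line. In particular:
\begin{enumerate}
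\item We prove the theorem of~\cite{CCPP23} for all
$p\in\{0,1,2,\ldots,\infty\}$, with the same running time, from a single lemma.
We assume no earlier result. The two standard facts on single trees are proved
in Section~\ref{sec:trees}, and the entire argument for ensembles is
Appendix~\ref{app:main}.

\item We show that the same lemma covers the well-typed ensembles
of~\cite{CCC26}, whatever their leaves contain (Section~\ref{sec:typed}). The
first contribution does not depend on this one.
\end{enumerate}

\section{Background}
This section recalls the setting of~\cite{CCPP23}. Table~\ref{tab:notation}
collects the symbols that we use most often.

\begin{table}[t]
\centering
\begin{tabular}{c|l}
\toprule
$\vec{x},y$ & Instance under verification and its label \\
$\feats_f$ & Set of values of feature $f\in\{1,\ldots,d\}$ \\
$T,m,N$ & Ensemble, its number of trees and of nodes \\
$h$ & Size of a majority, $(m+1)/2$ \\
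$\ball$ & Instances within $L_p$-distance $k$ of $\vec{x}$ \\
$H,H_f$ & Box and its interval for feature $f$ \\
$\oplus$ & $L_p$-sum of non-negative numbers \\
\bottomrule
\end{tabular}
\caption{Main symbols.}
\label{tab:notation}
\end{table}

\subsection{Decision Trees and Tree Ensembles}
Instances belong to $\feats=\feats_1\times\cdots\times\feats_d\subseteq\R^d$ and
labels to $\{+1,-1\}$. A decision tree is a leaf $\lambda(y')$ carrying a label,
or a node $\sigma(f,v,t_l,t_r)$ that sends an instance $\vec{z}$ to the subtree
$t_l$ if $z_f\le v$ and to $t_r$ otherwise. The tree predicts the label of the
leaf where $\vec{z}$ arrives. An ensemble $T$ consists of trees
$t_1,\ldots,t_m$, with $m$ odd, and predicts the label chosen by at least
$h=(m+1)/2$ of them.

The algorithm of~\cite{CCPP23} crosses a threshold from below by moving to the
next floating point number. Accordingly, we let each $\feats_f$ be an arbitrary
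finite set containing the thresholds for $f$, and we write $v+\varepsilon$ for
the successor of $v$ in $\feats_f$. Intervals are understood as subsets of
$\feats_f$. The case $\feats=\R^d$, with $\varepsilon$ infinitesimal, follows
from this one (Appendix~\ref{app:reals}). Arithmetic is exact and takes constant
time per operation.

\subsection{Robustness}
Fix $p\in\{0,1,2,\ldots,\infty\}$, a real budget $k\ge0$ and an instance
$\vec{x}$ with label $y$. The attacker may replace $\vec{x}$ by any element of
\[
\ball=\{\vec{z}\in\feats : \|\vec{z}-\vec{x}\|_p\le k\}.
\]

\begin{dfn}[Robustness]
$T$ is \emph{robust} on $\vec{x}$ against $A_{p,k}$ iff $T(\vec{z})=y$ for every
$\vec{z}\in\ball$.
\end{dfn}

For a scalar $u$ we have $\|u\|_p=|u|$, except that $\|u\|_0=1$ for all $u\ne0$.
In every case, $\|u\|_p$ is non-decreasing in $|u|$ and obeys the triangle
inequality. For $a,b\in[0,+\infty]$, let
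\[
a\oplus b=
\begin{cases}
a+b & \text{if } p=0,\\
(a^p+b^p)^{1/p} & \text{if } 0<p<\infty,\\
\max\{a,b\} & \text{if } p=\infty.
\end{cases}
\]
This operation is associative, commutative and monotone, with identity $0$. By
definition, $\|\vec{\delta}\|_p=\bigoplus_f\|\delta_f\|_p$.

\section{Efficient Robustness Verification}
We first treat one tree (Section~\ref{sec:trees}). We then explain the idea of
our proof and state the theorem for ensembles (Section~\ref{sec:ensembles}).

\subsection{Decision Trees}\label{sec:trees}
The material of this subsection comes from~\cite{Chen19,Wang20,CCPP23}. The
instances arriving at a node form a \emph{box} $H=H_1\times\cdots\times H_d$,
where the interval $H_f$ consists of the values that agree with all the tests on
$f$ above the node. We call a box, and its node, \emph{reachable} if the box
meets $\ball$. The \emph{costs} of an interval and of a box are
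\[
c_f(I)=\min_{u\in I}\|u-x_f\|_p,
\qquad
\cost(H)=\bigoplus_{f=1}^d c_f(H_f),
\]
where $\min\varnothing=+\infty$. For a non-empty $I=(l,r]$ whose ends are
thresholds or infinite, $c_f(I)$ takes constant time to compute: the minimum is
attained at $x_f$ if $x_f\in I$, at $l+\varepsilon$ if $x_f\le l$, and at $r$ if
$x_f>r$.

\begin{fct}\label{fact:box}
A box $H$ is reachable iff $\cost(H)\le k$.
\end{fct}
\begin{proof}
The coordinates of a point of $H$ can be chosen independently and $\oplus$ is
monotone, so $\cost(H)=\min_{\vec{z}\in H}\|\vec{z}-\vec{x}\|_p$.
\end{proof}

The function \textsc{Reachable} in Algorithm~\ref{alg:robust} finds the costs of
the leaves in one visit. It keeps a single global box and revises its cost with
\[
\textsc{Update}(\Delta,a,a')=
\begin{cases}
\Delta-a+a' & \text{if } p=0,\\
(\Delta^p-a^p+(a')^p)^{1/p} & \text{if } 0<p<\infty,\\
\max\{\Delta,a'\} & \text{if } p=\infty.
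\end{cases}
\]
Call a leaf \emph{wrong} if its label is not $y$.

\begin{fct}\label{fact:visit}
$\textsc{Reachable}(t)$ returns the set of costs of the reachable wrong leaves
of $t$.
\end{fct}
\begin{proof}
Every call of \textsc{Traverse} restores $H$ before returning, so every call
starts with $H$ equal to the box of its node. It also starts with
$\Delta=\cost(H)$. This holds at the root. Passing to a child shrinks one
interval, which replaces one operand $a$ of $\cost(H)$ by some $a'\ge a$, and
\textsc{Update} performs this replacement. A skipped child has an empty box,
hence no reachable leaf. Fact~\ref{fact:box} now applies at the leaves.
\end{proof}

\subsection{Generalization to Tree Ensembles}\label{sec:ensembles}

\subsubsection{Key Intuitions}
To reach leaves of several trees at once, the attacker must enter the
intersection of their boxes. We would like its cost to satisfy
\begin{equation}\label{eq:additive}
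\cost(H^1\cap\cdots\cap H^q)=\cost(H^1)\oplus\cdots\oplus\cost(H^q).
\end{equation}
In general, this fails in both directions. Take one integer feature, $x_1=0$,
$p=1$ and $k=3$. The intervals $(0,+\infty)$ and $(-\infty,-2]$ cost $1$ and $2$,
but their intersection is empty. The intervals $(0,+\infty)$ and $(2,+\infty)$
cost $1$ and $3$, but their intersection costs only $3$.

In each example, two trees cut the window $[-3,3]$ of values available to the
attacker. If only one tree cuts it, then the reachable leaves of the other trees
accept the whole window. On that feature they cost nothing and exclude nothing,
so they drop out of both sides of Eq.~\ref{eq:additive}.

\subsubsection{Large-Spread Ensembles}
The following condition ensures that no window is cut by two trees.

\begin{dfn}[Large-Spread Ensemble~\cite{CCPP23}]
Let $\spread(T)$ be the least value of $\|v-v'\|_p$ over thresholds $v,v'$ used
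for the same feature by two different trees of $T$, or $+\infty$ if there is no
such pair. $T$ is \emph{large-spread} for $A_{p,k}$ iff $\spread(T)>2k$.
\end{dfn}

\subsubsection{Final Algorithm}
Algorithm~\ref{alg:robust} restates Algorithms~1 and~2 of~\cite{CCPP23}, with
two differences in presentation. The original counts the finite $\Delta_i$ and
returns True if there are fewer than $h$; here this is the case
$\Delta_{(h)}=+\infty$. The original also assumes that no box is empty; we skip
empty boxes, which changes nothing under that assumption.

\begin{algorithm}[t]
\small
\caption{The verifier of~\cite{CCPP23}. The parameters $p,k,\vec{x},y$ and the
box $H$ are shared by all functions.}
\label{alg:robust}
\begin{algorithmic}[1]
\Function{Robust}{$T,p,k,\vec{x},y$}
  \If{$T(\vec{x})\ne y$} \Return False \EndIf
  \For{$i\gets1$ to $m$}
    \State $\Delta_i\gets\min\textsc{Reachable}(t_i)$
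  \EndFor
  \State Sort these values as $\Delta_{(1)}\le\cdots\le\Delta_{(m)}$
  \If{$\Delta_{(1)}\oplus\cdots\oplus\Delta_{(h)}\le k$} \Return False \EndIf
  \State \Return True
\EndFunction
\Statex
\Function{Reachable}{$t$}
  \State $H\gets\feats$
  \State \Return $\textsc{Traverse}(t,0)$
\EndFunction
\Statex
\Function{Traverse}{$t,\Delta$}
  \If{$t=\lambda(y')$}
    \State \Return $\{\Delta\}$ if $y'\ne y$ and $\Delta\le k$,
           else $\varnothing$
  \EndIf
  \State Let $t=\sigma(f,v,t_l,t_r)$;\quad $I\gets H_f$;\quad
         $D\gets\varnothing$
  \State $I_l\gets I\cap(-\infty,v]$;\quad $I_r\gets I\cap(v,+\infty)$
  \For{$s\in\{l,r\}$ such that $I_s\ne\varnothing$}
    \State $H_f\gets I_s$
    \State $\Delta'\gets\textsc{Update}(\Delta,c_f(I),c_f(I_s))$
    \State $D\gets D\cup\textsc{Traverse}(t_s,\Delta')$
  \EndFor
  \State $H_f\gets I$
  \State \Return $D$
\EndFunction
\end{algorithmic}
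\end{algorithm}

We can now state the main theorem of~\cite{CCPP23}. Our proof is in
Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
If $\spread(T)>2k$, then $\textsc{Robust}(T,p,k,\vec{x},y)$ returns True exactly
when $T$ is robust on $\vec{x}$ against $A_{p,k}$.
\end{thm}

The running time is $O(N+m\log m)$. As in~\cite{CCPP23}, $H$ is stored in a map
with constant-time access, where a missing entry stands for $\feats_f$. With the
sets $D$ kept as linked lists, each node takes constant time. Evaluating
$T(\vec{x})$ and computing all the $\Delta_i$ thus takes $O(N)$ time, and the
remaining steps take $O(m\log m)$ time.

\section{Well-Typed Ensembles}\label{sec:typed}
Calzavara, Cazzaro and Cordy~\cite{CCC26} allow nearby thresholds on paths that
no instance can follow together. Their typing rules enforce the following
property, which is all that we use.
\begin{quote}
(WT) If nodes of two different trees test the same feature against thresholds
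$v,v'$ with $\|v-v'\|_p\le2k$, then their boxes are disjoint.
\end{quote}
Large-spread ensembles satisfy (WT) vacuously. The next result is proved in
Appendix~\ref{app:typed}.

\begin{thm}\label{thm:typed}
Let $T$ satisfy (WT), and let $H^1,\ldots,H^q$ be the boxes of leaves of $q\ge1$
distinct trees. Some $\vec{z}\in\ball$ arrives at all these leaves iff
$\bigoplus_i\cost(H^i)\le k$. Moreover, the conclusion of Theorem~\ref{thm:main}
holds for $T$.
\end{thm}

The first assertion does not mention labels, so it also applies to regression
trees. It is the principle of composing and decomposing attacks used
in~\cite{CCLP25,CCC26}, phrased in terms of leaves.

\section{Related Work}
The large-spread condition, Algorithm~\ref{alg:robust}, the notation $\oplus$
and Theorem~\ref{thm:main} are due to Calzavara et al.~\cite{CCPP23}. So is the
observation that, by the triangle inequality, a feature can be attacked in at
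most one tree. They apply it to perturbation vectors and prediction paths,
separately for the two directions of the theorem. We apply it once, to
intervals, and obtain an equality. This removes the lemma on the supports of
optimal attacks, the splitting procedure, the comparison with optimal attacks
and the induction on sums of attacks. It also merges the soundness and
completeness lemmas into one chain of equivalences.

The extension to boosted ensembles~\cite{CCLP25} cites~\cite{CCPP23} for the
decomposition of attacks. The type safety theorem of~\cite{CCC26} obtains
composition and decomposition for well-typed ensembles by showing that typing is
preserved along prediction steps. We rely on the main text of that paper for
this description, as we have not seen its technical appendix. In both of our
theorems, only the proof is claimed as new.

Describing attacks by intersections of leaf boxes goes back at least to Chen et
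al.~\cite{Chen19}, for $p=\infty$. Wang et al.~\cite{Wang20} handle general $p$
by computing the distance from $\vec{x}$ to each candidate intersection. Our
proof starts from their criterion and evaluates this distance in closed form.
Reasoning one feature at a time is also familiar from the verification of
decision stumps~\cite{AH19,Wang20}.

\section{Conclusion}
In a large-spread ensemble, at most one tree cuts the window of values that the
attacker can give to a feature. Hence the costs of reachable leaves add up under
intersection, and the verifier of~\cite{CCPP23} is correct because it minimizes
their sum. The same proof applies to any other training constraint that
guarantees Eq.~\ref{eq:additive} for reachable leaves.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The \emph{window} of feature $f$ is
\[
W_f=\{u\in\feats_f : \|u-x_f\|_p\le k\}.
\]
A threshold outside $W_f$ is farther from $x_f$ than every point of $W_f$, so
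its test has the same outcome throughout $W_f$. If $H$ is the box of a reachable
node, then $H_f$ meets $W_f$, and therefore:
\begin{quote}
$(*)$ $H_f\supseteq W_f$, unless some test on $f$ above the node has its
threshold in $W_f$.
\end{quote}

\begin{lem}\label{lem:additive}
Let $\spread(T)>2k$, and let $H^1,\ldots,H^q$ be the boxes of reachable leaves
of $q\ge1$ distinct trees. Then
$\cost(\bigcap_i H^i)=\bigoplus_i\cost(H^i)$.
\end{lem}
\begin{proof}
Fix a feature $f$. Any two points of $W_f$ are within distance $2k$, so at most
one of the $q$ root-to-leaf paths tests $f$ against a threshold in $W_f$. By
$(*)$, there is thus an index $j$ such that $H^i_f\supseteq W_f$ for all
$i\ne j$. These intervals contain $x_f$, so they cost $0$. They also contain the
cheapest points of $H^j_f$, which lie in $W_f$ because $H^j_f$ meets $W_f$.
Hence
\[
c_f\Big(\bigcap_i H^i_f\Big)=c_f(H^j_f)=\bigoplus_i c_f(H^i_f).
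\]
Apply $\bigoplus_f$ to both sides and exchange it with $\bigoplus_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T(\vec{x})\ne y$, then $T$ is not robust and the algorithm returns False.
Suppose that $T(\vec{x})=y$. A \emph{selection} is a tuple $H^1,\ldots,H^h$ of
boxes of reachable wrong leaves of $h$ distinct trees. Then
\begin{align*}
& T\text{ is not robust on }\vec{x}\\
&\iff \textstyle\bigcap_i H^i\text{ is reachable for some selection}\\
&\iff \textstyle\cost(\bigcap_i H^i)\le k\text{ for some selection}\\
&\iff \textstyle\bigoplus_i\cost(H^i)\le k\text{ for some selection}\\
&\iff \Delta_{(1)}\oplus\cdots\oplus\Delta_{(h)}\le k.
\end{align*}
The first three steps are majority voting, Fact~\ref{fact:box} and
Lemma~\ref{lem:additive}. For the last, Fact~\ref{fact:visit} says that
$\Delta_i$ is the least cost of a reachable wrong leaf of $t_i$. Since $\oplus$
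is monotone, $\Delta_{(1)}\oplus\cdots\oplus\Delta_{(h)}$ is the minimum of
$\bigoplus_i\cost(H^i)$ over all selections, or $+\infty$ if there is none. The
last line holds exactly when the algorithm returns False.
\end{proof}

\section{Proof of Theorem~\ref{thm:typed}}\label{app:typed}
\begin{proof}
Consider paths to reachable leaves of distinct trees. Lemma~\ref{lem:additive}
used the spread only to exclude a \emph{clash}: two nodes on different paths
that test the same feature $f$ against thresholds in $W_f$. We show that (WT)
excludes clashes too. Otherwise, choose one of least total depth, over all
features, and let $G,G'$ be the boxes of its nodes. By (WT), $G_g$ and $G'_g$
are disjoint for some feature $g$. Both boxes are reachable, so both intervals
meet $W_g$, and hence neither contains it. By $(*)$, each node has a proper
ancestor that tests $g$ against a threshold in $W_g$. These ancestors form a
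clash of smaller depth, a contradiction.

Thus Lemma~\ref{lem:additive} holds under (WT), and so does the proof of
Theorem~\ref{thm:main}. Each side of the first assertion implies that every
$H^i$ is reachable, so that assertion follows from the lemma and
Fact~\ref{fact:box}.
\end{proof}

\section{Real-Valued Features}\label{app:reals}
When $\feats=\R^d$, a threshold has no successor, and the algorithm evaluates
$c_f$ using a small number $\varepsilon>0$. We show that, on every input,
Theorem~\ref{thm:main} holds for all sufficiently small $\varepsilon$.

If $T$ misclassifies some $\vec{z}\in\ball$, fix one. Let $\varepsilon$ be
smaller than every positive difference among the thresholds and the coordinates
of $\vec{x}$ and, if it exists, of $\vec{z}$. Put
\[
\feats'_f=\{x_f\}\cup\{v,\ v+\varepsilon : v\text{ is a threshold for }f\}.
\]
The successor of a threshold $v$ in $\feats'_f$ is $v+\varepsilon$. The
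algorithm therefore runs as it does on the finite space
$\feats'=\prod_f\feats'_f$, where it decides robustness. An attack in $\feats'$
is also an attack in $\R^d$. Conversely, if $\vec{z}$ exists, round each $z_f$
towards $x_f$ to the first point of $\feats'_f$. This does not increase the
distance from $\vec{x}$. It also preserves every test: if $z_f\le v$, the
rounded value is at most $v$; if $z_f>v$, then $z_f>v+\varepsilon$ and the
rounded value is at least $v+\varepsilon$. We obtain an attack in $\feats'$, so
robustness on $\feats'$ and on $\R^d$ coincide.

\end{document}
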